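\documentclass[conference,a4paper]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathsf{E}}

\begin{document}

\title{A Short Derivation of Queue Length and Delay in the Low SNR Model of Block Rayleigh Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At low signal-to-noise ratio (SNR), the service offered by one block of a Rayleigh fading channel is modeled as an exponential random variable. For this model, with an infinite buffer and constant rate traffic of load below one, Dong and Fan found the stationary queue length distribution and the average packet delay. In this paper, we give short proofs of all their theorems. A single last-visit identity for a random walk yields both the generating function and the explicit distribution of the queue length. An equality of two events carries this distribution from departure epochs to arbitrary epochs. The fractional part of the delay, as they define it, is settled by integrating one exponential. No stability criterion, renewal theorem, contour integral or Gamma function is needed.
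\end{abstract}

\begin{IEEEkeywords}
block Rayleigh fading, queue length distribution, packet delay, Poisson process, random walk.
\end{IEEEkeywords}

\section{Introduction}

A transmitter that sends constant rate traffic over a fading channel has to store data whenever the channel is weak. The quality of such a link therefore depends on backlog and delay as well as on rate. Effective capacity \cite{WN} describes the tails of these quantities, while exact formulas require more structure.

Dong and Fan \cite{DF} found such a structure in block Rayleigh fading at low SNR, where the service of a block is taken to be exponential. They determined the probability generating function (PGF) of the queue length at departures, showed that the same law holds at arbitrary epochs, expanded this law as a series, and computed the average packet delay. Their companion paper \cite{DF2} adds finite buffers. In \cite{DF} each result has its own method. The PGF comes from balance equations, with stability taken from general theory. The passage to arbitrary epochs uses renewal theory, and the series uses contour integration. The delay formula uses Little's law and four families of auxiliary random variables, which lead to incomplete Gamma functions and an infinite sum of double integrals.

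The queue length at departures is also the embedded chain of the $M/D/1$ queue. Its PGF is thus a case of the Pollaczek--Khinchine formula, and its tail is a ruin probability. Series for such probabilities have been obtained from ballot theorems by Tak\'acs \cite{Tak} (see also \cite{GT}), from random walk and martingale arguments by Gerber \cite{Ger}, and from Lagrange series by Shiu \cite{Shiu}.

In this paper, we prove the results of \cite{DF}, in the same model and for every load below one, from three observations.
\begin{enumerate}
\item Splitting a random walk at its last visit to a level gives the tail of the queue length up to a constant. This identity holds at negative levels too. Its sum over \emph{all} levels is a geometric series, which gives the PGF and the constant together. Nothing has to be inverted, and no ballot theorem is needed.
\item More than $k$ packets are present exactly when the packet that arrived $k$ blocks ago has not left.
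\item The fractional part of the delay is $A/(A+B)$, where $A$ and $B$ are the age and the residual life of a Poisson process. They are independent, so there is no need to condition on the service time.
\end{enumerate}

The ingredients are classical. The time reversal below is Lindley's \cite{Lin}, and last-visit arguments are familiar in ruin theory, where \cite{Ger} is the closest work. The second observation is the idea of the distributional Little's law \cite{HN,BN}. The joint law of age and residual life belongs to the waiting time paradox \cite[Ch.~I]{Fel}, and limit laws for their ratio are discussed in \cite{BGT}. Our contribution is the short proof assembled from these ideas. For the PGF alone, the balance equations are already quick once a stationary law is granted. The saving here is that one argument also supplies existence, convergence and the series, and that the two long proofs of \cite{DF} shrink to a few lines each. Beyond elementary analysis, we use only the strong law of large numbers and the basic properties of the Poisson process.

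Section \ref{sec:2} sets up the model. Section \ref{sec:3} treats the queue length and Section \ref{sec:4} the delay. Section \ref{sec:5} lists some numerical values, and Section \ref{sec:6} concludes.

\section{System Model and Queueing Formulation}\label{sec:2}

\subsection{The Channel Model}

Time is measured in blocks, and block $m\geq1$ is the interval $[m,m+1)$. It can carry an amount $s_m$ of data. As in \cite{DF}, we adopt the low SNR approximation as the model: the $s_m$ are independent and exponential with a common mean $\nu$. Packet $n\geq 1$, of size $L_p$, arrives just before time $n$. It joins an infinite, initially empty, First In First Out (FIFO) buffer. We take $\nu$ as the unit of data, so each packet has size $\theta=L_p/\nu$. We assume throughout that $0<\theta<1$.

Put $S_0=0$ and $S_m=s_1+\dots+s_m$. On the axis of cumulative service, block $m$ occupies $[S_{m-1},S_m)$. The block boundaries form a Poisson process of rate one,
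\[
N(t)=\#\{m\geq1:S_m\leq t\}.
\]

\subsection{The Queueing Model}

Packet $n$ uses the stretch of this axis from $a_n$ to $a_n+\theta$, where
\[
a_1=0,\qquad a_{n+1}=\max\{a_n+\theta,\,S_n\}.
\]
Its \emph{service time} is the number of boundaries it crosses, $T_n=N(a_n+\theta)-N(a_n)$. Each $a_n$ is a stopping time of $N$, and $T_1,\dots,T_{n-1}$ are determined by the process up to $a_n$. By the strong Markov property, the process restarted at $a_n$ is again Poisson and is independent of that past. Hence the $T_n$ are independent Poisson variables of mean $\theta$, with PGF
\[
G(z)=e^{\theta(z-1)}.
\]

Packet $n$ is completed in block $\tau_n=N(a_n+\theta)+1$. The discrete queue records its departure at the start of that block, and the remaining fraction of a block is added in Section \ref{sec:4}. The packets it leaves behind are $n+1,\dots,\tau_n$, so their number is
\begin{equation}\label{eq:sojourn}
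L_n^+=\tau_n-n.
\end{equation}
The definitions give $\tau_n=\max\{\tau_{n-1},n\}+T_n$ with $\tau_0=0$, that is,
\begin{equation}\label{eq:rec}
L_n^+=\max\{L_{n-1}^+,1\}+T_n-1,\qquad L_0^+=0.
\end{equation}
This is the Markov chain of \cite{DF}. The queue length at the arbitrary epoch $n^+$ is $Q_n^+=\#\{1\leq m\leq n:\tau_m>n\}$.

\section{Queue Length Distribution}\label{sec:3}

\subsection{The Queue Length at Departure Epochs}

\begin{theorem}\label{th:dep}
Let $0<\theta<1$. From any initial law, the chain (\ref{eq:rec}) converges in distribution to its unique stationary law. A variable $L^+$ with this law has the PGF
\begin{equation}\label{eq:pgf}
L^+(z)=\frac{(1-\theta)(1-z)}{1-ze^{\theta(1-z)}},\qquad |z|\leq1,\ z\neq1,
\end{equation}
and the mean
\begin{equation}\label{eq:mean}
\E[L^+]=\theta+\frac{\theta^2}{2(1-\theta)}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Let $X_j=T_1+\dots+T_j-j$, with $X_0=0$. By the strong law, $X_j\to-\infty$, so $M=\max_{j\geq1}X_j$ is finite almost surely. Iterating (\ref{eq:rec}) gives
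\[
L_n^+=\max\Big\{L_0^++X_n,\ 1+\max_{1\leq j\leq n}(X_n-X_{n-j})\Big\}.
\]
The first entry tends to $-\infty$. The second is nonnegative, and reversing $T_1,\dots,T_n$ shows that it has the law of $1+\max_{1\leq j\leq n}X_j$. So $L_n^+$ converges in distribution to $L^+=1+M$, whatever the initial law. This law is stationary, as we see by letting $n\to\infty$ in (\ref{eq:rec}), and the convergence excludes any other.

Now fix any integer $k$. The event $M\geq k$ occurs exactly when there is a last $j\geq1$ with $X_j\geq k$. The walk falls by at most one per step, so $j$ is this last index if and only if
\[
X_j=k\quad\text{and}\quad X_{j+i}-X_j<0\ \text{ for all } i\geq1.
\]
These two events are independent, and the probability $q$ of the second depends on neither $j$ nor $k$. Therefore
\begin{equation}\label{eq:last}
\Pr\{L^+>k\}=q\sum_{j=1}^\infty\Pr\{X_j=k\},\qquad k\in\mathbb{Z}.
\end{equation}

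Since $G'(1)=\theta<1$, we have $G(z)<z$ for all $z>1$ close to $1$. For such $z$, multiply (\ref{eq:last}) by $z^k$ and sum over $k\in\mathbb{Z}$. All terms are nonnegative, $\sum_{k<l}z^k=z^l/(z-1)$, and $\E[z^{X_j}]=(G(z)/z)^j$. Hence
\begin{equation}\label{eq:sum}
\frac{L^+(z)}{z-1}=q\sum_{j=1}^\infty\Big(\frac{G(z)}{z}\Big)^j=\frac{q}{ze^{\theta(1-z)}-1}.
\end{equation}
In particular, the power series $L^+(z)$ has radius of convergence greater than one. With $z=1+h$, (\ref{eq:sum}) reads
\[
L^+(1+h)=\frac{q}{1-\theta-(\theta-\theta^2/2)h+O(h^2)}.
\]
The constant term gives $q=1-\theta$, and the linear term gives (\ref{eq:mean}). Finally, the power series $(1-ze^{\theta(1-z)})L^+(z)$ and $q(1-z)$ agree on an interval, so they coincide. This is (\ref{eq:pgf}).
\end{IEEEproof}

\subsection{The Queue Length at Arbitrary Epochs}

\begin{theorem}\label{th:arb}
For $0<\theta<1$, the queue length $Q_n^+$ also converges in distribution to $L^+$.
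\end{theorem}

\begin{IEEEproof}
Let $n>k\geq0$. Under FIFO, the packets present are the most recent arrivals. So more than $k$ are present at $n^+$ exactly when packet $n-k$ is. By (\ref{eq:sojourn}),
\[
\{Q_n^+>k\}=\{\tau_{n-k}>n\}=\{L_{n-k}^+>k\}.
\]
Let $n\to\infty$ and apply Theorem \ref{th:dep}.
\end{IEEEproof}

The same proof applies if the buffer starts with finitely many packets.

\subsection{The Explicit Distribution}

\begin{corollary}\label{cor:series}
Let $0<\theta<1$. Put $\varphi_{-1}=1$ and
\[
\varphi_k=(1-\theta)\sum_{j=1}^\infty\frac{(j\theta)^{k+j}}{(k+j)!}e^{-j\theta},\qquad k\geq0.
\]
Then $\pi_k=\Pr\{L^+=k\}$ equals $\varphi_{k-1}-\varphi_k$ for all $k\geq0$.
\end{corollary}

\begin{IEEEproof}
The variable $X_j+j$ is Poisson with mean $j\theta$, so (\ref{eq:last}) says that $\Pr\{L^+>k\}=\varphi_k$.
\end{IEEEproof}

\section{Packet Delay}\label{sec:4}

In \cite{DF}, the delay of a packet is $D=T+W+V$. Here $T$ is its service time, $W$ is the whole number of blocks it waits before service, and $V$ is its \emph{vestige time}. For packet $n$, the first two terms add up to $\tau_n-n$, so (\ref{eq:sojourn}) gives
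\begin{equation}\label{eq:D}
D_n=L_n^++V_n.
\end{equation}

The vestige time is the fraction of its last block that the packet needs, where the unused part of the block in which its service begins counts as a new block. Explicitly, let $S_1'<S_2'<\cdots$ be the points of the Poisson process restarted at $a_n$, and let $S_0'=0$. Then
\begin{equation}\label{eq:V}
V_n=\frac{\theta-S_k'}{S_{k+1}'-S_k'}\qquad\text{on the event }\{T_n=k\}.
\end{equation}
Given $T_n=k$, this is the variable called $V_k^-$ in \cite{DF}.

\begin{theorem}\label{th:delay}
For $0<\theta<1$, FIFO service and the vestige time (\ref{eq:V}), the stationary average packet delay is
\[
\E[D]=\frac12+\theta+\frac{\theta^2}{2(1-\theta)}+\int_0^1(x-1)e^{-\theta/x}\,dx.
\]
\end{theorem}

\begin{IEEEproof}
Write $V_n=A/(A+B)$, where $A=\theta-S'_{T_n}$ and $B=S'_{T_n+1}-\theta$. The points in $(0,\theta]$ determine $A$, and those in $(\theta,\infty)$ determine $B$. So $A$ and $B$ are independent, and $B$ is exponential with mean one. For $0\leq a<\theta$, the event $A>a$ means that $[\theta-a,\theta]$ contains no point, which has probability $e^{-a}$. For $a\geq\theta$ it is impossible. Thus, for $0<x<1$,
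\begin{align}
\Pr\{V_n>x\}&=\Pr\Big\{A>\frac{xB}{1-x}\Big\}\nonumber\\
&=\int_0^{\theta(1-x)/x}e^{-b}\,e^{-xb/(1-x)}\,db\nonumber\\
&=(1-x)\big(1-e^{-\theta/x}\big).\label{eq:tail}
\end{align}
Integrating over $x$ gives
\[
\E[V_n]=\frac12+\int_0^1(x-1)e^{-\theta/x}\,dx.
\]
By (\ref{eq:D}), it remains only to add (\ref{eq:mean}).
\end{IEEEproof}

The same value is the limit of $\E[D_n]$ from an empty buffer. Indeed, $L_n^+$ then has the law of $1+\max_{1\leq j\leq n}X_j$, and monotone convergence applies. This completes the proofs of the results of \cite{DF}.

\begin{remark}
The convention in (\ref{eq:V}) matters. Suppose that each block is served at constant speed, and let $V_n^*$ be the fraction of the \emph{whole} block $\tau_n$ that has elapsed when packet $n$ is completed. Then $V_n^*=V_n$, unless the packet starts and ends in one block of which an amount $u>0$ was already used. In that case
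\[
V_n^*=\frac{u+\theta}{u+\theta+B}>\frac{\theta}{\theta+B}=V_n.
\]
So Theorem \ref{th:delay} is exact for the delay defined in \cite{DF}, and it is a lower bound for the average delay measured with $V_n^*$.
\end{remark}

\section{Numerical Results}\label{sec:5}

Table \ref{tab} evaluates the formulas at the three loads used in \cite{DF}. Expanding (\ref{eq:pgf}) at $z=0$ gives $\pi_0=1-\theta$, $\pi_1=\pi_0(e^\theta-1)$ and $\pi_2=\pi_0(e^{2\theta}-(1+\theta)e^\theta)$.

\begin{table}[h]
\centering
\caption{Stationary probabilities and averages (times in blocks)}\label{tab}
\begin{tabular}{c|ccc|ccc}
\hline
$\theta$ & $\pi_0$ & $\pi_1$ & $\pi_2$ & $\E[L^+]$ & $\E[V]$ & $\E[D]$\\
\hline
0.2 & 0.800 & 0.177 & 0.021 & 0.225 & 0.278 & 0.503\\
0.5 & 0.500 & 0.324 & 0.123 & 0.750 & 0.395 & 1.145\\
0.8 & 0.200 & 0.245 & 0.189 & 2.400 & 0.443 & 2.843\\
\hline
\end{tabular}
\end{table}

The vestige time is more than half of the average delay at $\theta=0.2$, but less than a sixth at $\theta=0.8$. The plots in \cite{DF} show $\E[V]$ rising with $\theta$ and staying below $1/2$. Both facts follow from (\ref{eq:tail}), since that tail increases with $\theta$ and is smaller than $1-x$.

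\section{Conclusion}\label{sec:6}

For exponential block service and load below one, the stationary queue length follows from the last-visit identity (\ref{eq:last}). The average delay needs only the further integral (\ref{eq:tail}), which also gives the whole distribution of the vestige time. Both steps rely on the block boundaries forming a Poisson process, so other fading laws and higher SNR are not covered.

\end{document}
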